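\documentclass[11pt]{amsart}
\usepackage{enumerate,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\psd}[1]{\mathbb{S}^{#1}_+}
\newcommand{\G}{\mathsf{G}}
\newcommand{\rep}{\preccurlyeq}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\hg}{\widehat{\gamma}}

\begin{document}
\title{Cone Programs of Real Order}
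\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $k$th order cone programs of Ding and Lim pass from LP through SOCP to SDP in integer steps. We show that from SOCP onward these steps can be refined without end. Cones are compared by exact lifts over finitely many copies of one another. Let $k\ge2$, and let $K$ be any closed convex cone that is strictly weaker than the cone of $(k+1)\times(k+1)$ positive semidefinite matrices. We prove that the classes strictly between the two contain a chain ordered like the real line and a copy of every countable partial order. In particular, no cone is maximal among those strictly weaker than this semidefinite cone. We also construct nested matrix cones of every real order $s\ge2$. They satisfy the conic embedding property, they are the factor-width cones when $s$ is an integer, and their programs become strictly more expressive as $s$ grows.
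\end{abstract}
\maketitle

\section{Introduction}

Given a class of cone programs strictly weaker than semidefinite programming with blocks of size $k+1\ge3$, we will construct classes that lie strictly between the two. This refines the work of Ding and Lim \cite{DL18}. Building on \cite{AM19}, they studied the $k$th order cone program, or $k$OCP, over the cone $(\psd d)_k$ of matrices of factor width at most $k$ \cite{BCPT05}. They showed that $k=1,2,d$ give LP, SOCP, and SDP. We ask how far this interpolation can be improved.

Write $C\rep K$ if $C$ is a linear image of a linear slice of a finite power of $K$, and $C\prec K$ if the converse relation fails as well. For $k\ge2$ and \emph{every} closed convex cone $K\prec\psd{k+1}$, we prove that:
\begin{enumerate}[\upshape (i)]
\item there is a cone $C$ with $K\prec C\prec\psd{k+1}$, so that no refinement of the hierarchy has a last step before $(k+1)$OCP;
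\item the cones $C$ with this property include a chain ordered like $\R$;
\item they also include a copy of every countable partially ordered set.
\end{enumerate}
The cones can all be taken at least as strong as $\psd k$. We then define inner approximations $(\psd d)_s$ of $\psd d$ for all real $s\ge2$, within the framework of \cite{DL18}, such that $t$OCP can be cast into $s$OCP if and only if $t\le s$. All statements concern exact lifts, with no bound on the finite number of factors. We make no claim about approximation, or about the step from LP to SOCP.

The integer steps are known to be strict. Fawzi \cite{Faw19} proved $\psd2\prec\psd3$, Averkov \cite{Ave19} proved $\psd k\prec\psd{k+1}$ for all $k$, and Saunderson \cite{Sau20} extended the obstruction to all cones without long chains of faces. Those arguments compare integers, namely neighborliness and chain length, so they cannot separate the members of a dense chain inside one step. Our invariant is the projective class of an arc of a plane curve. For (i) we also need a converse: a cone $K\rep\psd{k+1}$ that can encode one of our arcs of sufficiently high degree already represents $\psd{k+1}$.

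Statement (i) is modelled on Ladner's theorem in complexity theory \cite{Lad75}, although the proofs are unrelated. A real-parameter refinement of the scale of $k$-positive maps, ordered by inclusion instead of by lifts, appears in \cite{Kia26}. We use the factorization theorem of \cite{GPT13}. The idea of differentiating a semialgebraic factorization at a generic point is due to Scheiderer \cite{Sch18}, and we use it in the form given by Fawzi \cite{Faw21}. Working in a ring of sums of products of germs, as we do in the Appendix, comes from \cite{Sch21}.

\subsection*{Notations}
All matrices are real. We write $\mathbb{S}^d$ for the symmetric $d\times d$ matrices with the trace inner product, $\psd d$ for the positive semidefinite cone, $\Id_d$ for the identity, and $K^*$ for the dual cone. The cone $(\psd d)_k$ is generated by the matrices $xx^\tp$ where $x$ has at most $k$ nonzero entries. The first two derivatives of a map $v$ are $Dv$ and $D^2v$. We let $\cJ$ be the set of finite unions of closed intervals of positive length in $[0,1]$, including the empty set.

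A \emph{Nash} map is one that is analytic and semialgebraic. From \cite{BCR98} we use quantifier elimination, semialgebraic choice, and the fact that a semialgebraic map on a Nash manifold is Nash on a dense open subset.

\section{Conic representability}

\begin{definition}
For closed convex cones $C$ and $K$, we say that $K$ \emph{represents} $C$, written $C\rep K$, if
\[
C=\pi(K^m\cap V)
\]
for some $m\in\mathbb{N}$, linear subspace $V$, and linear map $\pi$. We write $C\prec K$ if $C\rep K$ and $K\not\rep C$.
\end{definition}

The relation is transitive. If $C_1,C_2\rep K$ and $L$ is linear, then $K$ also represents $C_1\times C_2$, the cone $\{x\in C_1: Lx\in C_2\}$, and every closed linear image of $C_1$. For $d\ge k$ the cones $(\psd d)_k$ and $\psd k$ represent each other, so $k$OCP is the class of $\psd k$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $k\ge2$ and let $K\prec\psd{k+1}$ be a closed convex cone. There are closed convex semialgebraic cones $C_J$, $J\in\cJ$, with $K\times\psd k\rep C_J\rep\psd{k+1}$, such that
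\[
C_I\rep C_J\iff I\subseteq J .
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Under the same assumptions, the cones $C$ with $K\times\psd k\prec C\prec\psd{k+1}$, preordered by $\rep$, contain a copy of $(\R,\le)$ and a copy of every countable partially ordered set.
\end{corollary}

\begin{proof}
If $J\ne\varnothing,[0,1]$, then $C_\varnothing\prec C_J\prec C_{[0,1]}$, so $C_J$ is such a cone. The sets $[0,\theta]$, $0<\theta<1$, give the chain. A countable partially ordered set embeds in the countable Boolean algebra generated by its principal down-sets. That algebra embeds in the countable atomless Boolean algebra, which is realized under inclusion by the members of $\cJ$ with rational endpoints. Finally apply $J\mapsto\frac12J\cup[\frac23,\frac34]$ to avoid $\varnothing$ and $[0,1]$.
\end{proof}

We will need the factorization theorem of \cite{GPT13} applied twice: once to a lift, and once to semidefinite lifts of its factors.

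\begin{lemma}\label{lem:fact}
Let $C=\rho((K_1\times\dots\times K_m)\cap V)$ and $K_i=\pi_i(\Omega_i\cap V_i)$ be closed convex cones, where each $\Omega_i$ is a finite product of positive semidefinite cones. There are faces $F_i$ of $K_i$, subspaces $V_i'\subseteq V_i$ with $\pi_i(\Omega_i\cap V_i')=F_i$, and semialgebraic maps
\[
A_i:C\to\Omega_i\cap V_i',\qquad B_i:C^*\to\Omega_i,\qquad b_i:C^*\to F_i^*
\]
such that, for all $x\in C$, $\ell\in C^*$, and $\xi\in\Omega_i\cap V_i'$,
\begin{equation}\label{eq:fact}
\langle x,\ell\rangle=\sum\nolimits_i\langle A_i(x),B_i(\ell)\rangle,\qquad
\langle\xi,B_i(\ell)\rangle=\langle\pi_i\xi,b_i(\ell)\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Let $F=\prod_iF_i$ be the smallest face of $\prod_iK_i$ containing $(\prod_iK_i)\cap V$. Then $V$ meets the relative interior of $F$, so $(F\cap V)^*=F^*+V^\perp$ by \cite[Corollary 16.4.2]{Roc70}. Choose $(b_i(\ell))_i\in F^*$ congruent to $\rho^*\ell$ modulo $V^\perp$.

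Since $F_i=K_i\cap\spn F_i$, we may take $V_i'=V_i\cap\pi_i^{-1}(\spn F_i)$. The functional $\pi_i^*b_i(\ell)$ is nonnegative on $\Omega_i\cap V_i'$. Apply the same duality statement to the smallest face of $\Omega_i$ containing $\Omega_i\cap V_i'$. This face is self-dual in its span, so we obtain $B_i(\ell)\in\Omega_i$ satisfying the second identity. For $A_i(x)$, take a preimage of $x$ in $F\cap V$ and lift its $i$th component. All conditions are first order, so the choices can be made semialgebraic.
\end{proof}

\section{Curve cones}

Fix $k\ge2$ and $n\ge5$, and put
\[
f(t)=\frac{t^{n-1}}{(n-1)(n-2)}-\frac{t^n}{n(n-1)},\qquad \gamma(t)=(t,f(t))\in\R^2 .
\]
Thus $f''(t)=t^{n-3}(1-t)$, and both $t^2+f(t)$ and $t^2-f(t)$ are convex on $[0,1]$. For nonempty $J\in\cJ$, let $q_J$ be the greatest convex function on the convex hull of $J$ that agrees with $t^2$ on $J$. It is affine across each gap of $J$, so $q_J(t)\ge t^2$ with equality exactly on $J$. Define
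\[
P_J=\bigl\{(u,z)\in\R^2\times\R:\ u_1\in\operatorname{conv}J,\quad z\ge\|u\|^2+|u_2-f(u_1)|,\quad z\ge q_J(u_1)+u_2^2\bigr\}.
\]
This set is closed and convex. Its closed homogenization is
\[
\widehat P_J=\{\lambda(1,u,z):\lambda>0,\ (u,z)\in P_J\}\cup\{(0,0,z):z\ge0\}.
\]

\begin{definition}
The \emph{curve cone} of a nonempty $J\in\cJ$ is
\[
\G_J=\biggl\{\begin{bmatrix}\lambda\,\Id_2&M\\ M^\tp&Z\end{bmatrix}\in\psd{k+2}:\ M\in\R^{2\times k},\ Z\in\mathbb{S}^k,\ (\lambda,Me_1,Z_{11})\in\widehat P_J\biggr\}.
\]
We set $\G_\varnothing=\{0\}$.
\end{definition}

For $M\in\R^{2\times k}$, write
\[
X(M)=[\Id_2\ M]^\tp[\Id_2\ M],\qquad N(M)=\ker X(M)=\{(-Ma,a):a\in\R^k\}.
\]

\begin{lemma}\label{lem:basic}
Let $I,J\in\cJ$ be nonempty.
\begin{enumerate}[\upshape (i)]
\item $\widehat P_J\rep\psd2$.
\item $\G_J\subseteq(\psd{k+2})_{k+1}$ and $\G_J\rep\psd{k+1}$.
\item If $I\subseteq J$, then $\G_I\subseteq\G_J$ and $\G_I\rep\G_J\times\psd2$.
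\item The elements of $\G_J$ of rank two with $\lambda>0$ are exactly the matrices $\lambda X(M)$ with $Me_1\in\gamma(J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The set $P_J$ is given by three inequalities of the form $z\ge\psi(u_1)+u_2^2+\epsilon u_2$, where $\epsilon\in\{0,\pm1\}$ and $\psi$ is a continuous convex semialgebraic function on a compact interval. Every closed convex semialgebraic subset of $\R^2$ is second-order cone representable \cite[Theorem 0.1]{Sch21}. Hence so is $P_J$. Homogenizing its representation with a variable $\lambda\ge0$ gives $\lambda P_J$ for $\lambda>0$, and a subset of the recession cone for $\lambda=0$. Adding the ray through $(0,0,1)$ gives $\widehat P_J$.

(ii) Let $m_1^\tp,m_2^\tp$ be the rows of $M$. By Schur complements, the matrix in the definition is positive semidefinite if and only if $Z=Z_1+Z_2$ with $\left[\begin{smallmatrix}\lambda&m_i^\tp\\ m_i&Z_i\end{smallmatrix}\right]\in\psd{k+1}$ for $i=1,2$. Now use (i).

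(iii) We have $P_I\subseteq P_J$, so $\G_I$ is cut out of $\G_J$ by the constraint $\widehat P_I$.

(iv) Rank two means $Z=M^\tp M/\lambda$. A point $(u,\|u\|^2)$ lies in $P_J$ if and only if $u\in\gamma(J)$.
\end{proof}

The lower bound is the following theorem, which is proved in the next section.

\begin{theorem}\label{thm:sep}
Let $k\ge2$ and let $K\prec\psd{k+1}$ be a closed convex cone. There is an $n_0$ such that, for every degree $n\ge n_0$ and all $I,J\in\cJ$ with $I\not\subseteq J$,
\[
\G_I\not\rep K\times\psd k\times\G_J .
\]
If $K=\{0\}$, one may take $n_0=5$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $n=n_0$ and $C_J=K\times\psd k\times\G_J$. Apply Lemma \ref{lem:basic}(ii),(iii) and Theorem \ref{thm:sep}.
\end{proof}

\section{Separation of curve cones}

Fix once and for all a lift $K=\pi((\psd{k+1})^r\cap V_0)$. The number $n_0$ will depend only on $k$ and $r$. Suppose that $I\not\subseteq J$ and that $\G_I$ has a lift over a product of copies of $K$, $\psd k$, and $\G_J$. We will expand $y^\tp X(M)y$ into terms coming from these factors. The terms from $\psd k$ and $\G_J$ will all vanish, and a nonzero term from $K$ will force $\psd{k+1}\rep K$.

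\subsection{Terms and windows}
Choose an open interval $T\subseteq I\setminus J$. Write vectors in $\R^{k+2}$ as $y=(c,a)$ with $c\in\R^2$ and $a\in\R^k$, and let
\[
\cD=\{M:Me_1\in\gamma(T)\},\qquad \hg(t)=(-\gamma(t),e_1),\qquad E=\R^2\times\R e_1 .
\]
If $Me_1=\gamma(t)$, then $\hg(t)\in N(M)$. Since $1,t,f$ are linearly independent polynomials, any infinitely many of the vectors $\hg(t)$ span $E$.

Call $(M,y)\in\cD\times(\R^{k+2}\setminus E)$ \emph{incident} if $y\in N(M)$, and let $\cD_y$ be the set of $M$ incident to $y$. The incident pairs form a manifold whose projections to $\cD$ and to $\R^{k+2}\setminus E$ are open maps. For the second projection, note that $Me_1$ and $Ma$ can be prescribed independently when $y\notin E$.

A \emph{window} is the pair $(\cU,\cY)$ of projections of a nonempty connected open semialgebraic set of incident pairs. Thus $\cU$ and $\cY$ are connected and open, and each point of either is incident to a point of the other. Because the projections are open, a window can be shrunk to lie inside given dense open subsets of $\cU$ and $\cY$.

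Apply Lemma \ref{lem:fact} to $C=\G_I$, with $x=X(M)$ for $M\in\cD$ and $\ell=yy^\tp$. For a factor $K$ we use the fixed lift. For a factor $\G_J$ we use the lift from Lemma \ref{lem:basic}(i), which has one block of size $k+2$, equal to the element of $\G_J$, and some blocks of size $2$. Choose $B_i$ and $b_i$ for unit vectors $y$, and extend them to be positively homogeneous of degree two in $y$. Write each block of $B_i$ as $\sum vv^\tp$, where $v$ runs through the columns of its positive semidefinite square root. We obtain a finite sum
\begin{equation}\label{eq:terms}
\|c+Ma\|^2=\sum\nolimits_\nu v_\nu(y)^\tp A_\nu(M)v_\nu(y),
\end{equation}
where $A_\nu(M)$ is the block of $A_i(X(M))$ to which the column $\nu$ belongs.

Choose a window on which all these maps are Nash. The terms are nonnegative, and the left side vanishes at incident pairs. Hence each pair $(A,v)=(A_\nu,v_\nu)$ satisfies
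\begin{equation}\label{eq:inc}
A(M)v(y)=0\ \text{ at incident pairs},\qquad Dv(y)\,y=v(y),
\end{equation}
the second identity being Euler's. Differentiating along $N(M)$ gives, at incident pairs,
\begin{equation}\label{eq:diff}
A(M)\,Dv(y)\,\eta=0,\qquad A(M)\,D^2v(y)[\eta,\eta]=0\qquad\text{for all }\eta\in N(M).
\end{equation}
Call $(A,v)$ \emph{active} if $A(M)v(y)$ is not identically zero on $\cU\times\cY$. By analyticity, this does not change when the window is shrunk. By \eqref{eq:terms}, some term is active.

\subsection{Terms of low rank}

\begin{lemma}\label{lem:low}
Let $(A,v)$ be Nash maps on a window that satisfy \eqref{eq:inc}. If $\rank Dv\le k$ on $\cY$, then $(A,v)$ is inactive. In particular, every term whose block has size at most $k$ is inactive.
\end{lemma}

\begin{proof}
We may assume that $v\not\equiv0$, and shrink the window so that $v$ has no zeros and $Dv$ has constant rank. Fix $y\in\cY$ and let $L=Dv(y)$. Choose a two-dimensional subspace $W\subseteq\ker L$. Since $Ly=v(y)\ne0$, we have $y\notin W$. By Lemma \ref{lem:avoid} in the Appendix, $N(M)\oplus W=\R^{k+2}$ for a dense set of $M\in\cD_y\cap\cU$.

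For such $M$ we have $LN(M)=\im L$. By the constant rank theorem, every value that $v$ takes sufficiently near $y$ is also taken on $N(M)\cap\cY$. So $A(M)v$ vanishes near $y$, and hence on $\cY$. By continuity this holds for all $M\in\cD_y\cap\cU$. Every $M\in\cU$ lies in some $\cD_y$ with $y\in\cY$.
\end{proof}

\subsection{Terms from a curve cone}

\begin{lemma}\label{lem:curve}
Every term with $A(M)\in\G_J$ is inactive.
\end{lemma}

\begin{proof}
Let $\lambda(M)$ be the upper left entry of $A(M)$. If $\lambda\equiv0$, then only the lower right $k\times k$ block of $A$ can be nonzero. Lemma \ref{lem:low} then applies to this block and the last $k$ entries of $v$.

Suppose that $\lambda\not\equiv0$ and that the term is active. By Lemma \ref{lem:low}, we may shrink the window so that $\lambda>0$ and $Dv$ has constant rank at least $k+1$. The set $\Gamma=\bigcup_{t'\in J}\R\hg(t')$ has dimension $2<k+1$, so there is a $y\in\cY$ with $v(y)\notin\Gamma$. Put
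\[
L=Dv(y),\qquad \Lambda=L^{-1}(\Gamma).
\]
Then $y\notin\Lambda$, $\ker L\subseteq\Lambda$, and $\dim\ker L\le1$.

Let $M\in\cD_y\cap\cU$ satisfy $N(M)\cap\ker L=\{0\}$. By \eqref{eq:diff}, $A(M)$ annihilates the $k$-dimensional space $LN(M)$. As $\lambda(M)>0$, it has rank exactly two. Lemma \ref{lem:basic}(iv) gives
\begin{equation}\label{eq:flat}
LN(M)=N(M')\quad\text{for some $M'$ with }M'e_1\in\gamma(J).
\end{equation}
The space $N(M')$ contains a nonzero vector of $\Gamma$. It follows that
\begin{equation}\label{eq:meet}
N(M)\cap\Lambda\ne\{0\}\quad\text{for all }M\in\cD_y\cap\cU ,
\end{equation}
the case where $N(M)$ meets $\ker L$ nontrivially being immediate. We show that Lemma \ref{lem:avoid} applies to $\Lambda$, which contradicts \eqref{eq:meet}.

First let $\rank L=k+1$. By Lemma \ref{lem:avoid} applied to $\ker L$, some $M$ satisfies \eqref{eq:flat}. Since $N(M')+E=\R^{k+2}$, the hyperplane $\im L$ does not contain $E$. So it contains only finitely many $\hg(t')$. Hence $\Lambda$ is a finite union of subspaces of dimension at most two, none containing $y$, and Lemma \ref{lem:avoid} applies.

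Now let $L$ be invertible, so that $\dim\Lambda=2$. Lemma \ref{lem:avoid} applies unless $\spn(y,\hg(t))$ meets $\Lambda$ nontrivially for infinitely many $t\in T$. Assume that it does. Let $\varpi$ be the quotient map by $\R y$, which is injective on $E$. Since $y\notin\Lambda$, for each of these $t$ there are $t'\in J$ and $\beta\ne0$ with
\[
\varpi L^{-1}\hg(t')=\beta\,\varpi\hg(t).
\]
Thus $\varpi L^{-1}(E)\supseteq\varpi(E)$, and equality holds by dimension. The automorphism $(\varpi L^{-1}|_E)^{-1}\circ\varpi|_E$ of $E$ sends $\hg(t)$ to a multiple of $\hg(t')$ for infinitely many $t$. By Lemma \ref{lem:rigid} in the Appendix, $t'=t$. This contradicts $T\cap J=\varnothing$.
\end{proof}

If $K=\{0\}$, the factors $K$ can be omitted. No term is then active, and Theorem \ref{thm:sep} follows for all $n\ge5$.

\subsection{Terms from $K$}
In general, some copy of $K$ must contribute an active term. Here we use the degree of the curve, through the following observation. A polynomial in $u_1,u_2$ and further variables that vanishes on a nonempty open piece of the hypersurface $u_2=f(u_1)$ is divisible by $u_2-f(u_1)$. So it is zero or has degree at least $n$.

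\begin{lemma}\label{lem:lin}
Let $n>k+2$, and let $(A,v)$ be an active term whose block has size $k+1$. On a smaller window,
\[
v(y)=\mu(y)\,\Phi y,
\]
where $\mu$ is a Nash function without zeros and $\Phi:\R^{k+2}\to\R^{k+1}$ is linear and surjective.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:low}, we may shrink the window so that $Dv$ has rank $k+1$ and $A$ has no zeros. Fix $y=(c,a)\in\cY$ and $a'\in\R^k$. Put $L=Dv(y)$ and $\eta=(-Ma',a')$. The determinant
\[
\det\bigl[\,L(-Me_1,e_1),\ \dots,\ L(-Me_k,e_k),\ D^2v(y)[\eta,\eta]\,\bigr]
\]
is a polynomial of degree at most $k+2$ on the affine space $\{M:Ma=-c\}$. On this space $u=Me_1$ is part of a coordinate system. For $M\in\cD_y\cap\cU$, all columns lie in $\ker A(M)\ne\R^{k+1}$ by \eqref{eq:diff}, so the determinant vanishes. As $n>k+2$, it vanishes identically.

The spaces $N(M)$ with $Ma=-c$ are dense among the $k$-dimensional subspaces containing $y$. Therefore $LN+\R\,D^2v(y)[\eta,\eta]\ne\R^{k+1}$ for every such subspace $N$ and every $\eta\in N$. If $Ly$ and $L\eta$ are independent, then every hyperplane containing both has the form $LN$ with $y,\eta\in N$. Hence
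\[
D^2v(y)[\eta,\eta]\in\spn(v(y),L\eta)\quad\text{whenever $v(y)$ and $L\eta$ are independent.}
\]
Lemma \ref{lem:proj} in the Appendix now gives the conclusion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
Let $n>k+2$. Fix a copy of $K$ with an active term $\nu_0$, and let $F,V',B,b$ be its data from Lemma \ref{lem:fact}. From now on $\nu$ runs over the $r(k+1)$ terms of this copy, and $\xi_\nu$ denotes the block of $\xi\in(\psd{k+1})^r$ to which $\nu$ belongs. Shrink the window so that $A_{\nu_0}$ has no zeros and $v_\nu(y)=\mu_\nu(y)\Phi_\nu y$ for all active $\nu$. For inactive $\nu$, let $E_\nu=\spn v_\nu(\cY)$.

\emph{Step 1: leaving the curve.} Let $\Sigma$ be the set of all $M\in\R^{2\times k}$ for which some $\xi\in(\psd{k+1})^r\cap V'$ satisfies
\begin{equation}\label{eq:Sigma}
\xi_{\nu_0}\ne0,\qquad \xi_\nu E_\nu=0\ \text{ ($\nu$ inactive)},\qquad \xi_\nu\Phi_\nu N(M)=0\ \text{ ($\nu$ active)}.
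\end{equation}
By \eqref{eq:inc} and the definition of an inactive term, $\cU\subseteq\Sigma$.

The data $V',E_\nu,\Phi_\nu$ are described by matrices whose sizes depend only on $k$ and $r$. There are finitely many choices for the active set and for $\nu_0$. By quantifier elimination, membership in $\Sigma$ is decided by the signs of a finite list of polynomials in $M$ and these matrices, and the list depends only on $k$ and $r$. Let $\delta(k,r)$ be the sum of their degrees, and set
\[
n_0=1+\max\{k+2,\ \delta(k,r)\}.
\]
Substitute our data, and multiply those polynomials that remain nonzero. The product has degree less than $n_0$. For $n\ge n_0$, it is therefore nonzero at some point of $\cU$, and $\Sigma$ contains a neighborhood of that point in the \emph{whole} space $\R^{2\times k}$.

Choose a solution $\xi(M)$ of \eqref{eq:Sigma} semialgebraically on $\Sigma$. The matrices $M\in\R^{2\times k}$ for which $N(M)$ meets $\cY$ form an open set containing $\cU$. So we can find $M_1$ and $a_1\ne0$ such that $\xi$ is defined and Nash near $M_1$ and $(-M_1a_1,a_1)\in\cY$.

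\emph{Step 2: restricting to a hyperplane.} For active $\nu$, the matrix $\Phi_\nu^\tp\xi_\nu(M)\Phi_\nu$ annihilates $N(M)$. It therefore equals $[\Id_2\ M]^\tp H_\nu(M)[\Id_2\ M]$, where $H_\nu(M)\in\psd2$ is its upper left block. Since $\Phi_{\nu_0}$ is surjective, $H_{\nu_0}(M_1)\ne0$. For $M$ near $M_1$ and $y\in\cY$, the second identity in \eqref{eq:fact} gives
\[
\langle\pi\xi(M),b(yy^\tp)\rangle=\sum\nolimits_{\nu\text{ active}}\mu_\nu(y)^2\,(c+Ma)^\tp H_\nu(M)(c+Ma).
\]
Choose $e\in\R^2$ with $e^\tp H_{\nu_0}(M_1)e>0$, and an invertible matrix $S$ with $Se_k=a_1$. For $x=(x',x_k)$ and $p=(p',p_k)$ near $0\in\R^{k-1}\times\R$, substitute
\[
M=M_1+ex^\tp S^{-1},\qquad a=S(p',1),\qquad c=-M_1a+p_ke .
\]
Then $c+Ma=g(x,p)\,e$, where $g=x_k+p_k+\langle x',p'\rangle$. Consequently
\[
\langle\pi\xi(M),b(yy^\tp)\rangle=U(x,p)\,g(x,p)^2,\qquad U=\sum\nolimits_{\nu\text{ active}}\bigl(e^\tp H_\nu(M)e\bigr)\,\mu_\nu(y)^2 .
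\]
Here $\pi\xi(M)\in F$ depends only on $x$, and $b(yy^\tp)\in F^*$ depends only on $p$. The function $U$ is a sum of products of Nash functions of $x$ and of $p$, and $U(0,0)>0$.

Lemma \ref{lem:sat} in the Appendix gives $\psd{k+1}\rep F$. Since $F=K\cap\spn F$, we get $\psd{k+1}\rep K$, contrary to assumption.
\end{proof}

\section{Cones of real order}

We return to the setting of \cite{DL18}. A sequence of proper cones $\mathsf{K}^d\subseteq\mathbb{S}^d$, $d\ge1$, satisfies the \emph{embedding property thoroughly} if it is preserved by taking principal submatrices and by inserting zero rows and columns. A \emph{partial permutation matrix} is a rectangular $0$--$1$ matrix with at most one $1$ in each row and column. In this section all curve cones have degree $n=5$.

\begin{definition}
Let $s\ge2$ be real and $k=\lfloor s\rfloor$. Put $\G_s=\G_{[0,s-k]}\subseteq\psd{k+2}$ if $s>k$, and $\G_s=\{0\}$ if $s=k$. The \emph{cone of order $s$} is
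\[
(\psd d)_s=(\psd d)_k+\sum\nolimits_QQ\,\G_s\,Q^\tp,
\]
where $Q$ runs over the $d\times(k+2)$ partial permutation matrices. An \emph{$s$OCP} is a cone program over finitely many cones of order $s$.
\end{definition}

For integer $s$ this is the cone of \cite{DL18}.

\begin{theorem}\label{thm:real}
Let $s,t\ge2$ be real.
\begin{enumerate}[\upshape (i)]
\item \emph{Nested cones:} if $s\le t$, then $(\psd d)_s\subseteq(\psd d)_t\subseteq\psd d$.
\item \emph{Embedding:} the cones $(\psd d)_s$, $d\ge1$, are proper and satisfy the embedding property thoroughly.
\item \emph{Casting:} if $s\le t$, then $(\psd{d'})_s\rep(\psd d)_t$ for all $d'$ and all $d\ge\lfloor s\rfloor+2$.
\item \emph{Strictness:} if $s<t$ and $d\ge\lfloor s\rfloor+2$, then no finite product of cones of order $s$ represents $(\psd d)_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k=\lfloor s\rfloor$. Item (i) follows from Lemma \ref{lem:basic}(ii),(iii), since congruence by a partial permutation matrix does not increase factor width.

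(ii) Both operations in the embedding property are congruences by partial permutation matrices, and products of such matrices are again of this kind. Also $(\psd d)_2\subseteq(\psd d)_s\subseteq\psd d$, so the cone is solid and pointed. A finite sum of closed subcones of $\psd d$ is closed, so it remains to show that $Q\G_sQ^\tp$ is closed.

Given $X\in\G_s$, first replace $\lambda$ and $M$ by zero if $Q$ annihilates both of the first two coordinates. Then, for each of the last $k$ coordinates that $Q$ annihilates, replace the corresponding row and column by zero. The result $X'$ lies in $\G_s$, because $\widehat P_{[0,s-k]}$ contains $(0,0,z)$ for $z\ge0$ and $(\lambda,0,0)$ for $\lambda\ge0$. We have $QX'Q^\tp=QXQ^\tp$ and $\tr X'\le2\tr(QXQ^\tp)$. Bounded sequences in the image thus have bounded preimages, which proves closedness.

(iii) By definition,
\begin{equation}\label{eq:up}
(\psd{d'})_s\rep\psd k\times\G_s .
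\end{equation}
Let $s\le t$ and $d\ge k+2$. By (ii), the cones $\psd k=(\psd k)_t$ and $(\psd{k+2})_t$ are slices of $(\psd d)_t$. Moreover $\G_s\subseteq(\psd{k+2})_t\subseteq\psd{k+2}$. So $\G_s$ is cut out of $(\psd{k+2})_t$ by linear equations and, if $s>k$, the constraint $\widehat P_{[0,s-k]}$. By Lemma \ref{lem:basic}(i),
\begin{equation}\label{eq:down}
\psd k\times\G_s\rep(\psd d)_t .
\end{equation}
Combine \eqref{eq:up} and \eqref{eq:down}.

(iv) Choose $s'$ with $s<s'<\min\{t,k+1\}$. A representation as in (iv), together with \eqref{eq:down} for $s'$ and \eqref{eq:up} for $s$, gives $\G_{s'}\rep\psd k\times\G_s$. This contradicts Theorem \ref{thm:sep} with $K=\{0\}$.
\end{proof}

\section{Appendix}

We prove the four lemmas used in Section 4, keeping its notation. The first says that the curve has no projective symmetries.

\begin{lemma}\label{lem:rigid}
Let $S$ be a linear automorphism of $E$. Suppose that for infinitely many $t\in\R$ there is a $t'\in\R$ with $S\hg(t)\in\R\hg(t')$. Then $t'=t$ for each of them.
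\end{lemma}

\begin{proof}
The map $S$ gives a basis $p_0,p_1,p_2$ of $W=\spn(1,t,f)$ such that $t'=\phi(t)$ and $p_2/p_0=f\circ\phi$, where $\phi=p_1/p_0$. The second identity holds at infinitely many points, hence as an identity of rational functions. Comparing degrees gives $n\deg\phi\le n$, so $\phi$ is a M\"obius map.

If $\phi$ had a finite pole $t_0$, then $p_0$ would be a multiple of $(t-t_0)^n$, and $(t-t_0)^{n-1}$ would lie in $\spn(p_0,p_1)$. But nonzero elements of $W$ have degree $0$, $1$, or $n$. So $\phi$ is affine. Then $\deg p_2=\deg p_0+n$ forces $p_0$ to be constant, and $f\circ\phi\in W$. Hence $f''\circ\phi$ is a multiple of $f''=t^{n-3}(1-t)$. The two roots have different multiplicities, so $\phi$ fixes both and is the identity.
\end{proof}

\begin{lemma}\label{lem:avoid}
Let $y\notin E$. Let $\Lambda\subseteq\R^{k+2}$ be a semialgebraic union of lines through $0$ with $\dim\Lambda\le2$, or $\Lambda=\{0\}$. Suppose that $\Pi_t=\spn(y,\hg(t))$ meets $\Lambda$ only in $0$ for all but finitely many $t\in T$. Then $N(M)\cap\Lambda=\{0\}$ for a dense set of $M\in\cD_y$.

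The hypothesis holds if $\Lambda$ is a finite union of subspaces of dimension at most two, none of which contains $y$.
\end{lemma}

\begin{proof}
Write $y=(c,a)$ and $\R^k=\spn(e_1,a)\oplus R$. Fix $t$ with $\Pi_t\cap\Lambda=\{0\}$. A matrix $M\in\cD_y$ with $Me_1=\gamma(t)$ is determined by its restriction $M''$ to $R$, which is arbitrary, and $N(M)\supseteq\Pi_t$.

A nonzero vector of $\Lambda$ is congruent modulo $\Pi_t$ to some $(c'',a'')\ne0$ with $a''\in R$. It lies in $N(M)$ if and only if $M''a''=-c''$. The solutions $M''$ form the empty set or an affine subspace of codimension two. The lines in $\Lambda$ form a semialgebraic family of dimension at most one. So the $M''$ to be avoided form a set of positive codimension, which proves the first claim.

For the second, let $W$ be one of the subspaces. If $\Pi_t\cap W\ne\{0\}$, then $\hg(t)\in W+\R y$. This space has dimension at most three and contains $y\notin E$. It therefore does not contain $E$, and so contains only finitely many $\hg(t)$.
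\end{proof}

The next lemma is the classical computation showing that maps which preserve lines are projective. We include it because we need it for submersions.

\begin{lemma}\label{lem:proj}
Let $k\ge2$, and let $v$ be a Nash submersion from an open subset of $\R^{k+2}$ to $\R^{k+1}$ with $Dv(y)y=v(y)$. Suppose that $D^2v[\eta,\eta]\in\spn(v,Dv\,\eta)$ whenever $v$ and $Dv\,\eta$ are independent. Then near any point where $v\ne0$, we have $v(y)=\mu(y)\Phi y$, with $\mu$ Nash and without zeros and $\Phi$ linear and surjective.
\end{lemma}

\begin{proof}
After permuting coordinates, write $v=v_0\cdot(1,\phi)$ on a ball where $v_0\ne0$. Then $D\phi$ has rank $k$ and $D\phi(y)y=0$. The hypothesis says that $D^2\phi[\eta,\eta]$ is parallel to $D\phi\,\eta$ whenever the latter is nonzero. The components of $D\phi$ are $k\ge2$ independent linear forms. By unique factorization, $D^2\phi[\eta,\eta]=2\theta(\eta)D\phi\,\eta$ for a unique linear form $\theta$, which depends analytically on $y$. Polarizing,
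\[
D^2\phi[\eta,\zeta]=\theta(\eta)D\phi\,\zeta+\theta(\zeta)D\phi\,\eta .
\]
Put $R(\eta,\zeta)=\partial_\zeta\theta(\eta)-\theta(\eta)\theta(\zeta)$. Differentiating once more and using $D^3\phi[\eta,\eta,\zeta]=D^3\phi[\eta,\zeta,\eta]$ gives
\[
2R(\eta,\zeta)D\phi\,\eta=R(\eta,\eta)D\phi\,\zeta+R(\zeta,\eta)D\phi\,\eta .
\]
For generic $\eta,\zeta$ the two vectors are independent, so $R(\zeta,\eta)=2R(\eta,\zeta)$. Exchanging $\eta$ and $\zeta$ shows that $R=0$.

Thus $\theta$ is closed, say $\theta=-D\omega/\omega$ with $\omega>0$. We get $D^2\omega=-\omega R=0$ and $D^2(\omega\phi)=0$. So $\omega\cdot(1,\phi)=\Phi y+w$ is an affine map. Since $D\phi(y)y=0$, the vector $\Phi y$ is parallel to $(1,\phi(y))$, and hence so is $w$. As $\phi$ is not constant, $w=0$. Take $\mu=v_0/\omega$. The map $\Phi$ is surjective because $v$ is a submersion with values in $\im\Phi$.
\end{proof}

The last lemma turns a local factorization, correct only up to a positive multiplier, into an exact lift of the whole semidefinite cone. We use Bertini's theorem in the following form \cite[Th\'eor\`eme 6.3]{Jou83}: if $\mathcal{X}$ is an irreducible complex variety and the image of a morphism $\mathcal{X}\to\C^k$ has dimension at least two, then the preimage of a general affine hyperplane is irreducible.

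\begin{lemma}\label{lem:sat}
Let $k\ge2$ and $g(x,p)=x_k+p_k+\langle x',p'\rangle$ on $\R^k\times\R^k$. Let $F$ be a closed convex cone. Suppose that near $(0,0)$,
\[
\langle A(x),B(p)\rangle=U(x,p)\,g(x,p)^2,\qquad U(x,p)=\sum\nolimits_jw_j(x)\widetilde w_j(p),
\]
where $A(x)\in F$, $B(p)\in F^*$, the finitely many $w_j,\widetilde w_j$ are Nash, and $U(0,0)>0$. Then $\psd{k+1}\rep F$.
\end{lemma}

\begin{proof}
Call a function \emph{factorable} if it is a finite sum of functions $\langle A_i(x),B_i(p)\rangle$ with $A_i(x)\in F$ and $B_i(p)\in F^*$. Let $\mathcal{R}$ be the ring of germs at the origin of finite sums $\sum\alpha_j(x)\beta_j(p)$ with $\alpha_j,\beta_j$ real analytic.

An element of $\mathcal{R}$ that is positive at the origin is such a sum with all $\alpha_j,\beta_j\ge0$; compare \cite[Proposition 3.5]{Sch21}. Indeed, write it as a positive constant plus $\alpha_0(x)+\beta_0(p)+\sum_{j\ge1}\alpha_j\beta_j$, with all functions vanishing at $0$. Then distribute the constant, using
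\[
\epsilon^2+\alpha\beta=\tfrac12(\epsilon+\alpha)(\epsilon+\beta)+\tfrac12(\epsilon-\alpha)(\epsilon-\beta)
\]
for small $\epsilon>0$. Multiplication by such an element therefore preserves factorable germs.

We will use the maps $\tau$, with parameters $\sigma,\kappa\in\R^{k-1}$ and $\zeta,\lambda\in\R$, given by
\[
x\mapsto\bigl(x'+\sigma,\ \lambda(x_k-\zeta-\langle x'+\sigma,\kappa\rangle)\bigr),\qquad
p\mapsto\lambda\bigl(p'+\kappa,\ p_k+\zeta-\langle\sigma,p'\rangle\bigr).
\]
They act on $x$ and $p$ separately, and $g\circ\tau=\lambda g$. For $\tau$ near the identity, $U\circ\tau$ lies in $\mathcal{R}$ and is positive at the origin, and $(U\circ\tau)g^2$ is factorable. With complex parameters and $\lambda\ne0$, these maps are transitive on $\mathcal{H}=\{g=0\}\subseteq\C^{2k}$ and on its complement.

\emph{Step 1: a polynomial multiple of $U$.} The ring of functions $\C[x,(w_j)_j]$ is a domain that is algebraic over $\C[x]$. After inverting a suitable nonzero polynomial $\Delta(x)$, it is the coordinate ring of an irreducible variety $\mathcal{X}$, finite and \'etale over $\{\Delta\ne0\}$. Define $\widetilde{\mathcal{X}}$ and $\widetilde\Delta(p)$ from the $\widetilde w_j$ in the same way. The real points of $\mathcal{H}$ near the origin are Zariski dense in $\mathcal{H}$, and both projections of $\mathcal{H}$ are onto. Replacing $U$ by some $U\circ\tau$, we may therefore assume that $\Delta(0)\widetilde\Delta(0)\ne0$.

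Let $\mathcal{H}'$ be the preimage of $\mathcal{H}$ in $\mathcal{X}\times\widetilde{\mathcal{X}}$. The projection $\mathcal{H}'\to\widetilde{\mathcal{X}}$ is smooth, so every component of $\mathcal{H}'$ dominates $\widetilde{\mathcal{X}}$. Its general fiber is the preimage in $\mathcal{X}$ of a general affine hyperplane of $\C^k$, and is irreducible by Bertini's theorem. Hence $\mathcal{H}'$ is irreducible.

The regular function $U$ is nonzero at the point of $\mathcal{H}'$ given by evaluation at the origin. So its zeros on $\mathcal{H}'$ have smaller dimension than $\mathcal{H}$. The image of the zero set of $U$ is closed in $\{\Delta\widetilde\Delta\ne0\}$, and thus its Zariski closure does not contain $\mathcal{H}$. Choose a polynomial that vanishes on this image but not identically on $\mathcal{H}$. By the Nullstellensatz, some power of it is a multiple of $U$ in $\C[\mathcal{X}]\otimes\C[\widetilde{\mathcal{X}}]$. Taking the real or the imaginary part, we obtain a real polynomial $P\in U\mathcal{R}$ that does not vanish identically on $\mathcal{H}$.

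\emph{Step 2: removing $U$.} Consider the polynomials $P\circ\tau$ for real $\tau$ near the identity. Suppose they have a common complex zero. As they depend polynomially on the parameters of $\tau$, the polynomial $P$ then vanishes on all of $\mathcal{H}$ or on all of its complement. Both are impossible. By the Nullstellensatz,
\[
1=\sum\nolimits_iT_iU_i,\qquad U_i=U\circ\tau_i,\quad T_i\in\mathcal{R},
\]
for finitely many $\tau_i$ near the identity. Let $\epsilon=1/\sum_iU_i(0,0)$ and $\overline U=\epsilon\sum_iU_i$. Then
\[
1=\overline U+(1-\overline U)\sum\nolimits_iT_iU_i=\sum\nolimits_i\bigl(\epsilon+(1-\overline U)T_i\bigr)U_i .
\]
Every coefficient on the right has the value $\epsilon>0$ at the origin. Multiplying by $g^2$ shows that $g^2$ is factorable near the origin.

\emph{Step 3: patching.} We have $g=\langle(1,x',x_k),(p_k,p',1)\rangle$. After rescaling, the function $\langle\ell,h\rangle^2$ of unit vectors $\ell,h\in\R^{k+1}$ is factorable near one orthogonal pair. By the action of the orthogonal group, it is factorable near every orthogonal pair. Near any other pair it is positive, hence a finite sum of products of nonnegative functions of $\ell$ and of $h$. Such a sum is factorable, since $\langle A,B\rangle>0$ for some $A\in F$ and $B\in F^*$.

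By compactness, the sphere has a finite partition such that $\langle\ell,h\rangle^2$ is factorable on each product of two parts. Multiplying by indicator functions and summing, we get
\[
\langle\ell,h\rangle^2=\langle\mathbf{A}(\ell),\mathbf{B}(h)\rangle,\qquad \mathbf{A}(\ell)\in F^m,\quad \mathbf{B}(h)\in(F^*)^m,
\]
for all unit vectors $\ell,h$. Let $V$ be the subspace of those $\xi$ for which $h\mapsto\langle\xi,\mathbf{B}(h)\rangle$ is the restriction of a quadratic form, and let $\pi(\xi)\in\mathbb{S}^{k+1}$ be that form. Then $\pi(F^m\cap V)$ is a convex cone inside $\psd{k+1}$ that contains every $\ell\ell^\tp$. So it equals $\psd{k+1}$.
\end{proof}

\end{document}
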